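# Hiding Change Points in Telemetry Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Telemetry clients add noise to memoized reports so that the collector cannot tell when a user's behavior changed. In the protocol of Ding, Kulkarni and Yekhanin this noise is independent across rounds, and the likelihood ratio guaranteed for moving a change by $\delta$ rounds is exponential in $\delta$. We ask how small this ratio can be when collection runs forever and the distribution of each single report must stay exactly as it is.

For every locally private randomizer with finite input and output alphabets, we show that the best growth is polynomial and find its exponent. If $\epsilon>0$ is the exact privacy parameter of the randomizer, the infimum of the exponents achievable by an online client is $1-e^{-\epsilon}$. For a client that knows its stream in advance, the infimum is the largest total variation distance between two report distributions.

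For bit flips drawn independently of the data, the infimum is $2$ at every flip rate in $(0,1/2)$. All of these guarantees concern the time of a change, not its existence, and we do not optimize constant factors.

## 1 Introduction

A telemetry service may query a device several times a day for years. Local differential privacy (LDP) limits what one report reveals. Memoization [9] reuses a noisy answer while the private value stays the same, so the noise cannot be averaged away. As a side effect, a new answer marks the moment when the value changed. That moment can itself be sensitive, as when a person stops using a work application.

Ding, Kulkarni and Yekhanin [6, Section 4] protect it by *output perturbation*. Following [9], they flip each memoized bit independently with probability $\gamma$. Their Theorem 5 bounds by $\gamma^{-\delta}$ the likelihood ratio for moving a change by $\delta$ rounds. The exact ratio for this step is $((1-\gamma)/\gamma)^\delta$. With the deployed parameters, $\gamma=0.2$ and four rounds a day, a shift of one week costs $4^{28}$.

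The accuracy of a per-round estimate depends only on the distribution of each user's report in that round. A client is therefore free to correlate its reports over time.

*We determine how well this freedom can hide the time of a change, over an unbounded horizon and with no loss of per-round accuracy.*

**Our results.** Fix a randomizer with finite alphabets and exact LDP parameter $\epsilon\in(0,\infty)$.

- Our main result is that the optimal exponent for online clients is $1-e^{-\epsilon}$. For every larger $c$, we construct a client with ratio $O(\delta^c)$ on all streams, however often they change (Theorem 2). For every smaller $c$, an attack rules out such a bound, even on streams with one change (Theorem 3).
- If the client knows its whole stream in advance, the optimal exponent is the largest total variation distance between two report distributions (Theorem 4).
- Data-independent bit flips achieve ratio $O(F(\delta))$, for nondecreasing $F\ge1$, exactly when $\sum_\delta\delta/F(\delta)<\infty$ (Theorem 5). Optimal noise must therefore depend on the data.

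For output perturbation at flip rate $\gamma\in(0,1/2)$, the results read as follows. Exponents are infima.

| Client | Growth of the ratio | At $\gamma=0.2$ |
|---|---|---|
| Independent flips [6] | $((1-\gamma)/\gamma)^\delta$ | $4^\delta$ |
| Best data-independent flips | exponent $2$ | exponent $2$ |
| Best online client | exponent $(1-2\gamma)/(1-\gamma)$ | exponent $0.75$ |
| Best client with lookahead | exponent $1-2\gamma$ | exponent $0.6$ |

### 1.1 Preliminaries and problem formulation

**Randomizers.** A randomizer $W$ assigns to each $v$ in a finite set $\mathcal V$ a distribution $W_v$ on a finite set $\mathcal Z$. We discard outputs that never occur and put
$$\epsilon=\max_{u,v,z}\ln\frac{W_u(z)}{W_v(z)},\qquad \Delta=\max_{u,v}\ \max_{S\subseteq\mathcal Z}\big(W_v(S)-W_u(S)\big).$$
We assume $0<\epsilon<\infty$ throughout, so every $W_v(z)$ is positive. Examples include 1BitMean on integer counters and $d$BitFlip [6].

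**Clients.** A user holds a stream $x=(x_0,x_1,\dots)$ of values in $\mathcal V$, fixed independently of the client's randomness. A *client* maps $x$ and a random seed to reports $y_0,y_1,\dots\in\mathcal Z$. It is *online* if $y_t$ depends only on the seed and $x_0,\dots,x_t$. It *implements* $W$ if $y_t\sim W_{x_t}$ for all $x$ and $t$. With independent seeds across users, every single-round estimator for $W$ then keeps its exact distribution.

**Shifts.** The *runs* of $x$ are its maximal constant intervals. We number them $0,1,\dots$, write $v_r$ for the value of run $r$, and write $r(t)$ for the run containing $t$. *Change $k$* occurs at the first round of run $k\ge1$.

**Definition 1.** Two streams differ by a *shift of size $\delta$* if they have the same run values and the same change times, except that one change is moved by $\delta$ rounds. The *shift profile* $K(\delta)\in[1,\infty]$ of a client is the least number such that
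$$\Pr[y(x)\in S]\le K(\delta)\,\Pr[y(x')\in S]$$
for all $x,x'$ that differ by a shift of size at most $\delta$, and all events $S$.

By the monotone class theorem, it suffices to check events involving finitely many rounds. We say that a modification of an experiment *costs* $B$ if every event was at most $B$ times as likely before it as after it.

### 1.2 Earlier work and overview of the construction

**Privacy over time.** Erlingsson et al. [8] and Ohrimenko et al. [13] protect an entire stream under LDP, with error that grows with the horizon and the number of changes. Arcolezi et al. [2] reduce the cumulative cost of memoization, but use independent noise to obscure changes. Xiang et al. [16] obtain error independent of the domain size when the privacy loss may be linear in the displacement. Ye et al. [18] perturb the order of a time series instead of its values. When reports are privatized independently, a change can be located with exponentially decaying error probability [17].

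The closest upper bound we know comes from Andersson et al. [1]. For any $\lambda>3/2$, their dyadic Laplace noise has bounded variance forever and absorbs an offset on $\delta$ consecutive rounds at privacy loss $O(\log^\lambda\delta)$. Added to one user's stream, it gives real-valued reports and a quasi-polynomial bound on the ratio. We obtain loss $O(\log\delta)$ with the optimal leading constant, for any prescribed finite randomizer.

**Our framework.** Like the mechanisms of [5, 7], our clients use a tree of time intervals. There are four components.

1) Each interval memoizes a report for the value at a random earlier time and passes it to its subintervals.

2) Only a fraction of the levels may update an inherited report. A fraction near $1-e^{-\epsilon}$ suffices because $W_v\ge e^{-\epsilon}W_u$. This is Doeblin's splitting, familiar in privacy from amplification by shuffling [10].

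3) Every level adds rare false changes. A level then costs about its branching factor if it may update, and much less otherwise.

4) The number of updating levels is capped, so that the guarantee holds for every output. A related truncation appears in [13]. We remove the resulting bias exactly, using noisy copies of the data.

Section 2 analyzes the framework. Sections 3 and 4 treat online clients and clients with lookahead. Section 5 treats data-independent flips, and Section 6 returns to the protocol of [6].

## 2 A tree framework for repeated collection

### 2.1 Cells, labels and noise

Identify $\mathcal Z$ with a cyclic group, and let $U$ be its uniform distribution. A *$\theta$-noise* is a sample from $U$ with probability $\theta$, and $0$ otherwise. It takes each value with probability at least $\theta/|\mathcal Z|$, so adding a constant to it costs $|\mathcal Z|/\theta$.

The parameters are $\eta,\lambda,c'\in(0,1)$ and a positive integer $n$. Implied constants may depend on them and on $W$. Put $L_0=1$ and, for $j\ge1$,
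$$b_j=2^j,\qquad L_j=b_1\cdots b_j,\qquad \eta_j=\eta/j^2,\qquad p_j=(|\mathcal Z|/\eta_j)^{|\mathcal V|}.$$

**Cells.** A *$j$-cell* is an interval $[iL_j,(i+1)L_j)$ with integer $i\ge0$. For $j\ge1$ it has $b_j$ children, which are $(j-1)$-cells. The positive levels are divided into *groups* $\{1,\dots,n\},\{n+1,\dots,2n\},\dots$.

**Labels.** Every cell $C$ has a sample time $s_C$. For $C=\{t\}$ it is $t$. For $j\ge1$, the first $j$-cell has $s_C=0$, and every other $j$-cell draws $s_C$ independently and uniformly from the preceding $j$-cell. Sample times are nondecreasing along each level. The *label* of $C$ is $r_C=r(s_C)$, and its *value* is $v_{r_C}$. A cell is *quiet* if all its children have its label.

**Readings.** For $i\ge1$, an $i$-cell has one *$j$-reading* for each level $j\le i$ in its group. Independently, each reading is uniform in $\mathcal V$ with probability $\lambda$, and otherwise equals the value of the cell.

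**False changes.** A $j$-cell $C$ has $b_j-1$ cuts between consecutive children. For each cut, draw two independent $(\eta_j/b_j)$-noises. Add one to all children left of the cut and the other to all children right of it. Call the resulting vector $\Xi_C$. By shifting one or two of these noises we obtain:

> $(\ast)$ Adding a constant to $\Xi_C$ on a proper prefix or suffix of the children costs $p_jb_j$. Doing so on any interval of children costs $(p_jb_j)^2$.

**Propagation.** Each cell holds a symbol $Y_C\in\mathcal Z$, and the report is $y_t=Y_{\{t\}}$. A cell $C$ of positive level draws a function $\varphi_C$ from run indices to $\mathcal Z$, and gives each child $E$ the symbol
$$Y_E=\varphi_C(r_E)+\Xi_C(E).\tag{1}$$

The client also draws a *schedule* once. Its law may depend on the run values, but not on the change times. The *context* of $C$ consists of $Y_C$, $r_C$, whether $C$ is quiet, and the readings of $C$ and of its ancestors in its group. The function $\varphi_C$ is drawn with fresh randomness, from a law determined by the level, the run values, the schedule and the context.

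**Compensating for noise.** Put
$$\rho_j=(1-\eta_j)^2(1-\eta_j/b_j)^{b_j-1},\qquad \pi_j=\prod_{1\le i\le j}\rho_i,\qquad W^j_v=U+\frac{W_v-U}{\pi_j},$$
where the last two are defined for $0\le j\le\infty$. Since $\pi_\infty\ge1-5\eta$, we have $W^j\to W$ uniformly in $j$ as $\eta\to0$. We take $\eta$ small enough that every $W^j_v$ is a positive distribution.

Note that $W^0=W$. Adding two $\eta_j$-noises and one coordinate of $\Xi_C$, all independent, turns a sample of $W^j_v$ into a sample of
$$\rho_jW^j_v+(1-\rho_j)U=W^{j-1}_v.\tag{2}$$

### 2.2 Privacy guarantee

**Definition 2.** A *tree client* is one whose reports on $[0,L_H)$, for each stream and all sufficiently large multiples $H$ of $n$, are distributed as if (1) were started from an independent symbol $Y_{[0,L_H)}\sim W^H_{v_0}$. We also require the following for every schedule and every $j$-cell $C$ with $j\ge1$.

- **(P1)** If $C$ is quiet, $\varphi_C(r_C)$ is $Y_C$ plus two independent $\eta_j$-noises.
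- **(P2)** The laws of $\varphi_C$ in any two contexts are within a factor $p_j$ of each other.
- **(P3)** For each change $k$, the event $\varphi_C(k-1)=\varphi_C(k)$ has probability at least $1/p_j$ given $(\varphi_C(r))_{r<k}$. The same holds given $(\varphi_C(r))_{r\ge k}$.
- **(P4)** Say that level $j$ *hides* change $k$ if this event is certain in every context. For each $k$, all but at most $c'n$ levels of each group hide $k$.

**Theorem 1.** *A tree client has $K(\delta)=O(\delta^c)$ for every $c>c'$.*

We first bound the influence of one label. Fix the run values, the root $[0,L_H)$, its symbol and the schedule. The recursion makes sense for any assignment of labels to cells. Given the labels, the joint law of readings and symbols is a product. It has one factor for each reading, and one *kernel* for each cell of positive level, which gives the law of its children's symbols.

**Lemma 1.** *For any assignment of labels, changing the label of one $i$-cell, $1\le i<H$, costs $B_i=(i+1)^{O(1)}4^i$.*

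**Proof.** The cell has at most $n$ readings, which together cost $(|\mathcal V|/\lambda)^n$. Its context and its parent's context may change, which costs $p_ip_{i+1}$ by (P2). Given the parent's function $\varphi$, the new label adds a constant to one child in (1). By $(\ast)$ this costs $(p_{i+1}b_{i+1})^2$. No other factor changes. ∎

**Proof of Theorem 1.** Let $x,x'$ differ by a shift of change $k$ of size $\delta$. Their run indices differ exactly on an interval $I$ of $\delta$ rounds, and $0\notin I$. On $I$ the index is $\kappa$ under $x$ and $\kappa'$ under $x'$, where $\{\kappa,\kappa'\}=\{k-1,k\}$.

Let $\ell\ge1$ be least with $L_\ell\ge\delta$. Then $\ell=O(1+\sqrt{\ln\delta})$. Take $H>\ell$ large enough that Definition 2 applies to both streams and the root contains the rounds under consideration. Condition on the schedule and the root symbol, whose joint law is the same for both streams. We replace the labels of $x$ by those of $x'$ in two steps.

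*Step 1: levels $i\ge\ell$.* At most two $i$-cells have a predecessor that meets $I$. For each of them, the two laws of its label are at total variation distance at most $\delta/L_i$. All other $i$-cells have the same label law under both streams.

Labels are independent. By Lemma 1, the probability of an event, as a function of one such label, has maximum at most $B_i$ times its minimum. Replacing the law of that label therefore costs $1+B_i\delta/L_i$.

The three levels $\ell\le i\le\ell+2$ cost $e^{O(\ell)}$ in total. For $i\ge\ell+3$ we have $\delta/L_i\le L_{i-3}/L_i=8^{1-i}$, and $\sum_iB_i8^{-i}$ converges. So Step 1 costs $e^{O(\ell)}$.

*Step 2: levels below $\ell$.* Fix all sample times, using the same ones in both experiments. Factors belonging to cells above level $\ell$ now agree.

For a $j$-cell $C$ with $1\le j\le\ell$, let $N(C)$ be the union of $C$ and its predecessor, if it has one. This interval contains the sample times of $C$ and of its children. Call $C$ *outer* if $N(C)$ misses $I$, *inner* if $N(C)\subseteq I$, and a *boundary cell* otherwise. No $\ell$-cell is inner, and each level has at most four boundary cells.

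Outer cells contribute the same factors in both experiments. Inner cells are quiet in both, so by (P1) their kernels agree and do not depend on readings. Their descendants of positive level are also inner. The readings of inner cells therefore affect no kernel and can be summed out.

For a boundary $j$-cell, we pay $O(1)$ for its readings and $p_j$ for its context. It remains to change the labels from $\kappa$ to $\kappa'$ on the interval of children $S=\{E:s_E\in I\}$, with the law of $\varphi_C$ fixed. For $j=\ell$ this costs $(p_\ell b_\ell)^2$, by conditioning on $\varphi_C$ and using $(\ast)$.

Now let $j<\ell$. The children's sample times lie within $L_j<\delta$ consecutive rounds. Hence the children outside $S$ either all have labels $\le k-1$ or all have labels $\ge k$. There are three cases.

- If $S$ is empty or level $j$ hides $k$, the cost is $1$.
- Otherwise, suppose the labels outside $S$, if any, lie on the same side of change $k$ as $\kappa$. The old vector $(\varphi_C(r_E))_E$ uses only indices on that side. The new vector equals it whenever $\varphi_C(\kappa')=\varphi_C(\kappa)$. By (P3) the cost is $p_j$.
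- In the remaining case $S$ is a proper prefix or suffix, and $(\ast)$ gives cost $p_jb_j$.

The third case occurs at most once per level. It requires two consecutive children whose sample times straddle one specified end of $I$, and a level has at most one such pair.

*The total.* Since $\ln p_j=O(\ln(j+1))$, the logarithm of the total cost is at most
$$\sum_{\substack{j<\ell\\ j\text{ does not hide }k}}j\ln2+O(\ell\ln(\ell+1)).$$
By (P4), a group with top level $h<\ell$ contributes at most $c'nh\le c'\sum_{j\text{ in the group}}(j+n)$ to the sum of the indices $j$. An incomplete group contributes at most $n\ell$. The displayed sum is thus at most $c'\ln L_{\ell-1}+O(\ell)\le c'\ln\delta+O(\ell)$. Finally, $\ell\ln(\ell+1)=o(\ln\delta)$. ∎

## 3 Online clients

Throughout this section, $a=1-e^{-\epsilon}$.

### 3.1 A mechanism for every exponent above $1-e^{-\epsilon}$

**Setting parameters.** Fix $a<q<c'<c<1$. Since $1-q<e^{-\epsilon}$, we can choose $\beta>0$ such that, for all sufficiently small $\eta$,
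$$W^j_v(z)-(1-q)W^j_u(z)\ge2\beta\qquad\text{for all }j,u,v,z.\tag{3}$$
Summing over $z$ shows that $q\ge2\beta$. Choose $n$ with $\Pr[\mathrm{Bin}(n,q)>c'n]\le\beta$, and put $\lambda=\beta/(4n)$.

**Collection mechanism OnlineTree:**

1. Toss an independent coin with heads probability $q$ for each positive level. Scan each group from the top, and declare its first $\lfloor c'n\rfloor$ heads *active*, or all its heads if there are fewer. This is the schedule.
2. Each $j$-cell $C$ draws independent $\eta_j$-noises $g_C(v)$ for $v\in\mathcal V$ and $f_C(r)$ for $r\ge0$.
3. If level $j$ is inactive, $\varphi_C$ is the constant $Y_C+g_C(v_0)+f_C(0)$.
4. If level $j$ is active, let $\tilde\omega$ list the $j$-readings of $C$ and of its ancestors in its group. Form a table with $T_C(v_{r_C})=Y_C$, and with independent entries $T_C(v)\sim R_{j,v}(\cdot\mid\tilde\omega)$ for all other $v$. Set
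$$\varphi_C(r)=T_C(v_r)+g_C(v_r)+f_C(r).$$

Lemma 2 below supplies the distributions $R_{j,v}$.

The tree has no root, so we must say how the recursion starts. The first child $E$ of a first cell $C=[0,L_i)$ always receives $Y_C+\nu_i$, where $\nu_i=g_C(v_0)+f_C(0)+\Xi_C(E)$. By the Borel–Cantelli lemma, almost surely only finitely many $\nu_i$ are nonzero. Draw $Y_\infty\sim W^\infty_{v_0}$ and set
$$Y_{[0,L_j)}=Y_\infty+\sum_{i>j}\nu_i.$$
This is consistent with (1). The symbol $Y_{[0,L_j)}$ has law $W^j_{v_0}$, and it is independent of the schedule and of all randomness at levels up to $j$.

**Theorem 2.** *For every $c>1-e^{-\epsilon}$, there is an online client that implements $W$ and has $K(\delta)=O(\delta^c)$. Given any $\epsilon'>\epsilon$, it can be chosen so that its entire report sequence is also $\epsilon'$-LDP on constant streams.*

Without the cap in item 1, we could take $R_{j,v}=(W^j_v-(1-q)W^j_u)/q$, where $u$ is the value of the cell. The cap correlates the activity of a level with $Y_C$, in a way that depends on the values of the ancestors. The next lemma corrects for this using only their readings.

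**Lemma 2.** *There are distributions $R_{j,v}(\cdot\mid\tilde\omega)$, not depending on the stream, such that given the sample times, every $j$-cell with value $v$ has $Y_C\sim W^j_v$.*

**Proof.** Fix a group with top level $h$, and nested cells $C_h\supset\dots\supset C_j$ at levels of this group. Let $\omega=(\omega_h,\dots,\omega_j)$ be their values. Assume $Y_{C_h}\sim W^h_{\omega_h}$. This symbol is independent of the group's coins, readings and noises.

The recursion along this chain makes sense for every vector $\omega$. We define $R_{j,v}$ by downward induction on $j$, maintaining three facts:

- $Y_{C_j}\sim W^j_{\omega_j}$;
- $Y_{C_j}$ does not use the coins at levels up to $j$;
- its joint law with the group's coins depends only on $j$ and $\omega$.

They hold for $j=h$. Let $q_j$ be the probability that level $j$ is active. The cap rejects a head at level $j$ with probability at most $\beta$, so $q_j\ge q-\beta>0$. For the same reason,
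$$m_\omega(z):=\Pr[j\text{ is inactive},\ Y_{C_j}=z]\le(1-q)W^j_{\omega_j}(z)+\beta.$$
By (3), the numbers
$$\bar R_v(z\mid\omega)=\frac{W^j_v(z)-m_\omega(z)}{q_j}$$
are at least $\beta$. They sum to $1$ over $z$.

Define an operator on functions of $\omega$ by $(PF)(\omega)=\mathbf E[F(\tilde\omega)\mid\omega]$. In the operator norm induced by the supremum norm, $\|P-\mathrm{Id}\|\le2n\lambda=\beta/2$. By the Neumann series, $P$ is invertible and $\|P^{-1}-\mathrm{Id}\|\le\beta$. Set
$$R_{j,v}(z\mid\cdot)=P^{-1}\bar R_v(z\mid\cdot).$$
These numbers are nonnegative because $\beta\le\bar R_v\le1$. They sum to $1$ over $z$ because $P$ fixes constants.

Consider a child of $C_j$ with value $v$, before the noises $g$, $f$ and $\Xi$ are added. If $v=\omega_j$, its symbol is $Y_{C_j}\sim W^j_v$. Otherwise, since the $j$-readings are independent of the coins and of $Y_{C_j}$, its law is
$$m_\omega+q_j\,\mathbf E[R_{j,v}(\cdot\mid\tilde\omega)\mid\omega]=m_\omega+q_j\bar R_v(\cdot\mid\omega)=W^j_v.$$
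By (2), the noises turn this into $W^{j-1}_v$. This step uses only coins at levels $j$ and above, and its law depends only on $(\omega,v)$. So all three facts pass to the child.

Starting from a large first cell and descending group by group proves the lemma. ∎

**Proof of Theorem 2.** We may assume $c<1$, and we use OnlineTree. The report $y_t$ uses only $x_0$ and the labels and values of cells containing $t$. Their sample times are at most $t$, so the client is online. Lemma 2 with $j=0$ shows that it implements $W$.

Property (P1) holds by construction. At an inactive level, $\varphi_C$ is a constant that takes each value with probability at least $\eta_j/|\mathcal Z|$. This gives (P2) and (P3) there. Inactive levels hide every change, which gives (P4).

At an active level, $T_C+g_C$ takes each value in $\mathcal Z^{\mathcal V}$ with probability at least $1/p_j$. The context affects $\varphi_C$ only through this table, which gives (P2). The independent noises $f_C(k)$ and $f_C(k-1)$ give (P3). Theorem 1 now bounds $K$.

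On a constant stream every cell is quiet. By (P1), the reports on $[0,L_H)$ are then an input-independent post-processing of one sample of $W^H_{v_0}$. For small $\eta$, every $W^H$ is $\epsilon'$-LDP. ∎

### 3.2 A matching attack

Choose $u,v,z^*$ with $W_v(z^*)=e^{-\epsilon}W_u(z^*)$, and put $\mu=W_u(z^*)$. Let $x^\tau$ be the stream that equals $u$ before round $\tau$ and $v$ from round $\tau$ on.

**Theorem 3.** *Let $0<c<a$, and let an online client implement $W$. For arbitrarily large $D$, there are a window $V$ of $D$ consecutive rounds and a list $\Lambda(y)\subseteq V$ of size at most $D^{1-c}$ such that, for $\tau$ uniform in $V$,*
$$\Pr[\tau\in\Lambda(y(x^\tau))]\ge(a-c)\mu/4.$$
*Consequently $\limsup_{\delta\to\infty}K(\delta)/\delta^c=\infty$.*

The attack scores each round along a path in a tree. This outline, and the use of a telescoping variance, also appear in the continual counting lower bound of Harrison and Leeman [11]; see also [3]. The exact exponent comes from causality: until the change, the reports are those of a constant user.

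For a sequence $w$ and an interval $E$, write $w(E)$ for the average of $w$ over $E$. A standard energy increment argument finds a window in which these averages are nearly constant.

**Lemma 3.** *Let $(w_t)_{t\ge1}$ be a random sequence of bits and $b\ge2$ an integer. For arbitrarily large multiples $J$ of $b$, there is a deterministic interval $V$ of length $b^J$ with the following property. For each $J/b\le j\le J$, a uniform block $E$ in the partition of $V$ into intervals of length $b^j$ satisfies*
$$\mathbf E\,(w(E)-w(V))^2\le b^{-4}.$$

**Proof.** Let $D_i=b^{b^i}$, and fix any $i_0\ge1$. For $i_0\le i\le i_0+b^4$, partition $[1,D_{i_0+b^4}]$ into intervals of length $D_i$. Let $e_i\in[0,1]$ be the expectation of $w(E)^2$ for a uniform interval $E$ of this partition. The partitions are nested, so
$$e_i-e_{i+1}=\mathbf E\,(w(E)-w(V))^2,$$
where $V$ is the interval of length $D_{i+1}$ containing $E$. One of these $b^4$ differences is at most $b^{-4}$. For that $i$, some fixed $V$ does at least as well as the average. This proves the claim for $J=b^{i+1}$ and $j=J/b$. Jensen's inequality gives it for larger $j$. ∎

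**Proof of Theorem 3.** Put $c_1=(a+c)/2$. Choose $b\ge3$ so large that
$$6/b\le(a-c)\mu/4\qquad\text{and}\qquad(4b^{-c_1})^{1-1/b}\le b^{-c}.$$
Let $w_t$ indicate that the client reports $z^*$ at round $t$ on the constant stream $u$. Take $V$ from Lemma 3, and put $D=b^J$, $M=J-J/b$ and $A=w(V)$. Then $0\le A\le1$ and $\mathbf EA=\mu$.

Draw $\tau\in V$ independently of the seed, and run the client on $x^\tau$ with the same seed. Let $z_t$ indicate that its report is $z^*$. Since the client is online, $z_t=w_t$ for $t<\tau$. Given $\tau$, each $z_t$ with $t\ge\tau$ has mean $(1-a)\mu$.

*The list.* Form the $b$-ary tree of intervals on $V$. Consider a node of length $b^j$, $J/b<j\le J$, with children $E_0,\dots,E_{b-1}$. Find the least $i^*$ with $|z(E_{i^*})-z(E_0)|>2/b$. If it exists, mark $E_{i^*-1}$ and $E_{i^*}$. Let $\Lambda$ consist of the rounds that lie in a marked child at $c_1M$ or more of these $M$ levels.

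Each node has at most two marked children. A union bound over sets of levels gives
$$|\Lambda|\le D\,2^M(2/b)^{c_1M}\le D(4b^{-c_1})^M\le D^{1-c}.$$

*The success probability.* Fix one of the $M$ levels, and let $E_i$ be the child containing $\tau$. Call the level *bad* if $i\in\{0,b-1\}$, or if some child $E$ of the same node has $|w(E)-A|>1/b$. By Lemma 3, Markov's inequality and a union bound, this has probability at most $2/b+b\cdot b^{-2}=3/b$.

Let $E^+$ be the interval of length $|E_i|$ immediately after $E_i$. Suppose the level is not bad and $z(E^+)<A-3/b$. On $E_0,\dots,E_{i-1}$ we have $z=w$, so none of these children triggers the test. The child $E_{i+1}=E^+$ does trigger it. Hence $i^*\in\{i,i+1\}$, and $E_i$ is marked. In all cases, therefore,
$$z(E^+)\ge A\cdot\mathbf 1[E_i\text{ is unmarked}]-3/b-\mathbf 1[\text{the level is bad}].$$

Take expectations and average over the $M$ levels. With $p=\Pr[\tau\in\Lambda]$, we get
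$$(1-a)\mu\ge(1-c_1)\,\mathbf E\big[A\,\mathbf 1[\tau\notin\Lambda]\big]-6/b\ge(1-c_1)(\mu-p)-6/b.$$
Thus $p\ge(a-c_1)\mu-6/b\ge(a-c)\mu/4$.

*The profile.* Fix $\tau_0\in V$. Comparing each $x^\tau$ with $x^{\tau_0}$ gives
$$p\le\frac{K(D)}D\,\mathbf E\,|\Lambda(y(x^{\tau_0}))|\le K(D)D^{-c}.$$
Applying this with a slightly larger $c$ proves the last assertion. ∎

Theorems 2 and 3 give $e^{-\epsilon}$ a concrete meaning. In suitable windows of $D$ rounds, the collector can narrow the change to $D^\theta$ candidates with constant probability, for any $\theta>e^{-\epsilon}$. For any $\theta<e^{-\epsilon}$, the last display shows that a suitable OnlineTree client makes every list of that size fail with probability tending to $1$.

## 4 Clients with lookahead

We now allow $y_t$ to depend on the whole stream.

**Theorem 4.** *For every $c>\Delta$, some client implements $W$ and has $K(\delta)=O(\delta^c)$. Every client that implements $W$ has $K(\delta)\ge\delta^\Delta/(4e)$ for all $\delta\ge1$.*

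**Proof of the upper bound.** Fix $\Delta<c'<\min(c,1)$. Take $\eta$ small and then $n$ large, so that $n\Delta_\infty+|\mathcal Z|\le c'n$. Here $\Delta_\infty$ is the parameter $\Delta$ of $W^\infty$. Readings will not be used.

*The schedule.* Do the following independently for each group. For each run $r$, partition $[0,1)$ into intervals of lengths $W^\infty_{v_r}(z)$. Draw $\alpha$ uniformly from $[0,1)$, and let $N_r(z)$ count the points $(\alpha+i)/n$, $0\le i<n$, in the interval of $z$. This count has mean $nW^\infty_{v_r}(z)$ and is within $1$ of its mean.

Choose successively words in $\mathcal Z^n$ with letter counts $N_0,N_1,\dots$, changing as few positions as possible each time. Consecutive words differ in
$$\tfrac12\|N_r-N_{r-1}\|_1\le n\Delta_\infty+|\mathcal Z|\le c'n$$
positions. Assign positions to the levels of the group by one uniform bijection. The letter of run $r$ at level $j$ then has law $W^\infty_{v_r}$. Add to all letters of level $j$ one common $(1-\pi_\infty/\pi_j)$-noise, and call the results $Z^j_r$. Then $Z^j_r\sim W^j_{v_r}$.

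*The functions.* A *block* at level $j$ is a maximal set of consecutive indices $r$ with equal $Z^j_r$. A $j$-cell $C$ draws independent $\eta_j$-noises: one called $g_C$, and one called $f_C(B)$ for each block $B$. It sets
$$\varphi_C(r)=Z^j_r+f_C(\text{block of }r)+g_C+\mathbf 1[C\text{ is quiet}]\,(Y_C-Z^j_{r_C}).$$
If the stream has a change, no sufficiently large first cell is quiet. Such cells ignore their own symbols, so the recursion is well defined and has the form required by Definition 2. Constant streams have no shifts, and on them the client may simply repeat one sample of $W_{v_0}$.

Before noise is added, a child $E$ receives $Y_C$ if $C$ is quiet and $Z^j_{r_E}$ otherwise. Given the sample times, (2) and downward induction show that the client implements $W$.

Property (P1) is immediate. The context only adds a constant to $\varphi_C$, which $g_C$ absorbs, so (P2) holds. If $Z^j_{k-1}=Z^j_k$, level $j$ hides $k$; this gives (P4), and (P3) at such levels. Otherwise $k-1$ and $k$ lie in different blocks, and $f_C$ gives (P3). Theorem 1 applies. ∎

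The lower bound is a discrete form of the classical fact that the Hilbert transform of a bounded function has exponential tails. We use Boole's identity [4, 12]: for real $d_i$ and positive $m_i$ and $s$, the set
$$\Big\{\zeta\in\mathbb R:\Big|\sum_i\frac{m_i}{d_i-\zeta}\Big|>s\Big\}$$
has Lebesgue measure $2\sum_im_i/s$.

**Proof of the lower bound.** Choose $u,v,S$ with $W_v(S)-W_u(S)=\Delta$. Let $x^\tau$ switch from $u$ to $v$ at round $\tau$. Draw $\zeta$ uniformly from $(0,\delta)$, put $\tau=\lceil\zeta\rceil$, and run the client on $x^\tau$. Define
$$Q_y(\zeta)=\prod_{0\le t<\delta:\ y_t\in S}\frac{t+1-\zeta}{t-\zeta}.$$
Taking logarithms and telescoping,
$$\mathbf E\big[\ln|Q_y(\zeta)|\ \big|\ \zeta\big]=W_u(S)\ln\frac{\tau-\zeta}{\zeta}+W_v(S)\ln\frac{\delta-\zeta}{\tau-\zeta}.$$
We have $\mathbf E\ln(\tau-\zeta)=-1$ and $\mathbf E\ln\zeta=\mathbf E\ln(\delta-\zeta)=\ln\delta-1$. Hence
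$$\mathbf E\ln|Q_y(\zeta)|=\Delta\ln\delta.\tag{4}$$

For fixed $y$, cancellation leaves $Q_y(\zeta)=\prod_i(e_i-\zeta)/(d_i-\zeta)$ with $d_1<e_1<d_2<\cdots$. Its partial fraction expansion is $1+\sum_im_i/(d_i-\zeta)$, where
$$m_i=(e_i-d_i)\prod_{l\ne i}\frac{e_l-d_i}{d_l-d_i}>0.$$
Comparing expansions at infinity gives $\sum_im_i=\sum_i(e_i-d_i)\le\delta$. By Boole's identity, for $s\ge2$ we have $|Q_y|>s$ on at most a fraction $2/(s-1)\le4/s$ of $(0,\delta)$.

The joint law of $(\zeta,y)$ is at most $K(\delta)$ times the law of $\zeta$ paired with an independent run on $x^1$. So $\Pr[|Q_y(\zeta)|>s]\le4K(\delta)/s$ for $s\ge2$. Integrating this tail gives $\mathbf E\ln|Q_y(\zeta)|\le\ln(4K(\delta))+1$. Together with (4), this completes the proof. ∎

## 5 Output perturbation with data-independent flips

Let $\mathcal V=\mathcal Z=\{0,1\}$ and $0<\gamma<1/2$. A *flip client* reports $y_t=x_t\oplus\xi_t$, where the law of $\xi$ does not depend on $x$ and $\Pr[\xi_t=1]=\gamma$ for all $t$. The flips may be correlated arbitrarily.

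**Theorem 5.** *Every flip client satisfies $\sum_\delta\delta/K(\delta)<\infty$. Conversely, if $F\ge1$ is nondecreasing and $\sum_\delta\delta/F(\delta)<\infty$, then some flip client has $K=O(F)$.*

**Collection mechanism IntervalFlip:** Put $w_d=\theta/F(d)$, with $\theta$ chosen so that $\sum_ddw_d=\ln\frac1{1-2\gamma}$. Select each interval of $d$ integers, including intervals that start before round $0$, independently with probability $(1-e^{-w_d})/2$. Let $\xi_t$ be the parity of the number of selected intervals containing $t$.

The necessity proof adapts the energy–entropy argument of Thouless [15] for one-dimensional magnets; see Simon and Sokal [14] for rigorous versions.

**Proof of Theorem 5.** *Sufficiency.* In IntervalFlip, each round almost surely lies in finitely many selected intervals, and
$$\mathbf E(-1)^{\xi_t}=e^{-\sum_ddw_d}=1-2\gamma.$$
A shift of size $d$ flips $x$ on one interval of length $d$. Toggling the selection of that interval undoes it, at cost $(1+e^{-w_d})/(1-e^{-w_d})\le1+2/w_d$. Hence
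$$K(\delta)\le1+2F(\delta)/\theta.\tag{5}$$

*Necessity.* Streams with one change show that flipping any $d$ consecutive positive rounds changes the law of $\xi$ by a factor at most $K(d)$. Average this law over longer and longer ranges of translations, and take a weak subsequential limit. This gives a stationary law on $\{0,1\}^{\mathbb Z}$ with flip rate $\gamma$. The inequalities on cylinder events pass to the limit, so it has the same property for every finite interval. We work with this law.

Define a two-sided walk by $X_0=0$ and $X_{i+1}-X_i=(-1)^{\xi_i}$. By Birkhoff's ergodic theorem, $X_i/i$ has a common, translation-invariant limit $\sigma$ as $i\to\pm\infty$, and $\mathbf E\sigma=1-2\gamma>0$. So $p=\Pr[\sigma>0]$ is positive.

Call $s$ *good* if $X_i>X_s$ for all $i>s+R$ and $X_i<X_s$ for all $i<s-R$. Fix an integer $R$ so large that $\Pr[\sigma>0,\ 0\text{ is good}]\ge3p/4$. By stationarity, any two times are both good with probability at least $p/2$.

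For $s\le0<t$, let $G_{s,t}$ be the event that both of the following hold:

- the walk attains its maximum over $i\le0$, and only within distance $R$ of $s$;
- the walk attains its minimum over $i\ge0$, and only within distance $R$ of $t$.

Flipping $\xi$ on $[s,t)$ produces the walk that equals $-X_i$ on $[s,t]$, $X_i-2X_t$ for $i>t$, and $X_i-2X_s$ for $i<s$. If $s$ and $t$ are good, this walk lies in $G_{s,t}$. Therefore $\Pr[G_{s,t}]\ge p/(2K(t-s))$.

A walk belongs to at most $(2R+1)^2$ of these events, and exactly $d$ pairs have $t-s=d$. Summing gives $\sum_dd/K(d)\le2(2R+1)^2/p$. ∎

## 6 Consequences for the deployed protocol

One can keep the rounding and memoization of [6] and replace only its independent flips, by IntervalFlip or by OnlineTree for binary randomized response. Each report keeps its distribution, so the per-round accuracy in [6, Theorem 6] is unchanged. The guarantee for behavior patterns in [6, Theorem 4] survives by post-processing. Given the rounding offset and the memoized table, a shift of the counter stream either leaves the memoized bits unchanged or shifts one of their changes by the same amount. Our bounds on $K$ therefore carry over to counters.

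The whole protocol of [6] implements 1BitMean with an effective parameter $\epsilon'$. By Theorem 3, no online redesign with the same report distributions has exponent below $1-e^{-\epsilon'}$. For integer counters, Theorem 2 approaches this value.

The constant in Theorem 2 is large, and we do not claim that OnlineTree helps at short time scales. IntervalFlip has explicit constants. With $\gamma=0.2$ and $F(\delta)=\delta^2(\delta+1)$, bound (5) is below $4^\delta$ for every $\delta\ge5$, though above it for smaller shifts. For a shift of one week, it lowers the privacy loss $\ln K$ of the perturbation step from $38.8$ to about $11.4$. Correlated flips also make estimation errors more correlated across rounds, which matters if estimates are averaged over time.

We have not determined whether the exponents $1-e^{-\epsilon}$ and $\Delta$ are themselves attained. The online lower bound holds along a sequence of shift sizes, so the best online guarantee for one size fixed in advance also remains open.
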